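# Optimal Embeddings of Moving Points by Rational Maps of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Har-Peled and Yu showed that $n$ points whose motion has winding degree $\omega$ can be projected into $O(\varepsilon^{-2}\log(n\omega/\varepsilon))$ dimensions with distortion $1+\varepsilon$ at all times. We prove that a linear map whose matrix is a rational function of time, of degree at most $r$, achieves dimension
$$O\big(\varepsilon^{-2}\log(2+\varepsilon^2N)\big),\qquad N=n\sqrt{1+\frac{\omega}{r+1}}.$$
This is optimal for all $n$, $\omega$, $r$ and $N^{-1/2}\le\varepsilon<1/4$. The case $r=0$ gives the sharp bound for fixed linear maps. For $r\ge\omega$ the dependence on the motion disappears, and the bound equals the optimal one for $n$ static points.

## 1 Introduction

Many algorithms for high-dimensional data begin by mapping the data to a space of smaller dimension. The Johnson–Lindenstrauss lemma [11] guarantees that $O(\varepsilon^{-2}\log n)$ dimensions suffice to keep the distances among $n$ points within a factor of $1+\varepsilon$. The static problem is now settled. Jain [10] obtained dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ with a linear map that depends on the points. For $\varepsilon\ge n^{-1/2}$ this matches the lower bounds of Larsen and Nelson [12] and of Alon and Klartag [2].

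Agarwal, Har-Peled and Yu [1] studied the same problem for moving points. They measure a motion by its *winding degree* $\omega$, which bounds the total angle swept by the direction between any two of the points. By their main theorem [1, Theorem 4], a random projection into $O(\varepsilon^{-2}\log(n\omega/\varepsilon\delta))$ dimensions has distortion $1+\varepsilon$ at all times, with probability at least $1-\delta$. Clarkson [5] and Dirksen [6] later sharpened the analysis of random projections of curves and manifolds. For moving points, the best bound we know of is $O(\varepsilon^{-2}\log(n(1+\omega)))$, which follows from Gordon's theorem [8] by chaining. Recent bounds for polygonal curves [7, 16] also grow with the logarithm of the complexity of the curves.

We ask how much of this dependence on $\omega$ is necessary. The definition of an embedding of moving points in [1] does not require one map for all times. One could change the map abruptly every so often, but the images would then jump, and the smoothness that motivates [1] would be lost. We instead let the matrix of the map be a rational function of time, of degree at most $r$. A polynomial motion of degree $\omega$ then becomes a rational motion of degree at most $\omega+r$. The fixed linear maps are those with $r=0$.

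**Our results.** Put $N=n\sqrt{1+\omega/(r+1)}$. Our main result, Theorem 2 in Section 5, is that a map of degree at most $r$ can embed the moving points into
$$O\big(\varepsilon^{-2}\log(2+\varepsilon^2N)\big)$$
dimensions. Section 6 gives a matching lower bound for $N^{-1/2}\le\varepsilon<1/4$. In this range the moving points cost exactly as much as $N$ static points, up to a constant factor. Three cases are worth singling out.

- For $r=0$ the dimension is $O(\varepsilon^{-2}\log(2+\varepsilon^2n\sqrt{1+\omega}))$. This saves up to a factor of $\log N$ over Gordon's theorem.
- For $r=\lfloor\omega/n\rfloor$ the dimension is $O(\varepsilon^{-2}\log n)$, however large $\omega$ is. No fixed linear map achieves this in general.
- For $r\ge\omega$ the dimension is $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$, which is Jain's bound for static points.

Like Jain's map, and unlike a random projection, our maps depend on the input. We prove that they exist and make no claim about running time.

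The proof has three parts. Section 3 extends Jain's theorem to curves with nonuniform error allowances. This provides a fixed map that is accurate during one stretch of time and deteriorates slowly away from it. Section 4 constructs rational weights for blending such maps. They cost constant degree per stretch, however uneven the stretches are. Rational weights cannot vanish on an interval, and the blend is only guaranteed to capture a constant fraction of a squared length. In Section 5 we write the missing part as the squared norm of a new curve and embed that curve recursively. The costs of the successive rounds, in both dimension and degree, decrease geometrically.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural. All implied constants are absolute.

**Curves and winding degree.** A *curve* is a continuous map $u$ from a real interval into a Euclidean space. Its length $\operatorname{len}(u)$ is its total variation. For an interval $E$, put
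$$\|u\|_E=\sup_{t\in E}\|u(t)\|+\operatorname{len}(u|_E).$$
If $f$ is scalar-valued, then $\|fu\|_E\le\|f\|_E\|u\|_E$. An *arc* is a curve of length at most $1$ that lies in the unit ball.

A curve $\xi:\mathbb R\to\mathbb R^d$ has *winding degree at most $\omega$* if there is a curve $u:\mathbb R\to\mathbb S^{d-1}$ of length at most $\omega$ such that $\xi(t)$ is a multiple of $u(t)$ for every $t$. When $\xi$ avoids the origin, this says that $\xi/\|\xi\|$ has length at most $\omega$, as in [1]. A set $P$ of moving points has winding degree at most $\omega$ if every difference $p(t)-p'(t)$, for $p,p'\in P$, does.

If $f$ is a polynomial curve of degree at most $m$ with no real zero, then the Cauchy–Crofton formula gives (see [1, Section 2])
$$\operatorname{len}(f/\|f\|)\le\pi m.\tag{1}$$
Dividing a polynomial curve by the greatest common divisor of its coordinates removes its zeros. So a polynomial motion of degree $\omega$ has winding degree at most $\pi\omega$, even if points collide.

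**Rational maps.** A *rational map of degree at most $r$* is a matrix function $A(t)=B(t)/q(t)$. Here $q$ and the entries of $B$ are real polynomials of degree at most $r$, and $q$ has no real zero. Note that all entries share one denominator. We call $A$ a *$D$-embedding* of $P$ if
$$\|p(t)-p'(t)\|\le\|A(t)p(t)-A(t)p'(t)\|\le D\,\|p(t)-p'(t)\|$$
for all $p,p'\in P$ and $t\in\mathbb R$. Its dimension is its number of rows.

**Static lower bound.** Put $\kappa(N,\varepsilon)=\min\{N,\ \varepsilon^{-2}\log(2+\varepsilon^2N)\}$. The following result is used only in Section 6.

**Lemma 1 ([2, 12]; see [10, Section 1]).** *For every integer $N\ge2$ and every $0<\varepsilon<1/2$, there is a set of $N$ points in Euclidean space such that every embedding of it into $\mathbb R^k$ with distortion at most $1+\varepsilon$ has $k=\Omega(\kappa(N,\varepsilon))$.*

## 3 Embedding of Arcs with Weighted Errors

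We begin with a weighted form of Jain's rank reduction [10], in which constraints of small trace count for less. The idea of attacking this problem by a discrepancy walk in the style of Lovett and Meka [14] comes from [10]. Our proof uses two further devices from discrepancy theory: an exponential potential that includes the remaining variance [3], and a trace argument that finds a direction of negative curvature [9, 13].

**Lemma 2.** *Let $Q_1,Q_2,\dots$ be finitely or countably many positive semidefinite $d\times d$ matrices, with $q_i=\operatorname{tr}Q_i\le1$ and $Z=\sum_iq_i^2<\infty$. For $0<\varepsilon\le1$, there is a matrix $A$ with $O(\varepsilon^{-2}\log(2+\varepsilon^4Z))$ rows such that $|\operatorname{tr}(AQ_iA^T)-q_i|\le\varepsilon$ for all $i$.*

**Proof:** Discard the zero matrices. By restricting to the span of the ranges of the $Q_i$, we may assume that these ranges span $\mathbb R^d$. Set
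$$\beta=2+\log(1+\varepsilon^4Z),\qquad k=\lceil36\beta/\varepsilon^2\rceil,\qquad\lambda_i=\frac{\varepsilon k}{18q_i}.$$
We find a solution with $2k$ rows. The $2k\times d$ matrices that satisfy the first $j$ constraints form a nested sequence of sets, compact for large $j$. It therefore suffices to treat a finite family whose sum is positive definite.

For a $k\times d$ matrix $A$ and a symmetric matrix $R$ with $0\preceq R\preceq\mathrm{Id}$, define
$$x_i=\operatorname{tr}\big(Q_i(A^TA+R)\big)-q_i,\qquad
\Phi_i=\cosh(\lambda_ix_i)\exp\Big(-\lambda_i\varepsilon+\frac{9\lambda_i^2}{k}\operatorname{tr}(Q_iR)\Big),$$
and let $\Phi=\sum_i\Phi_i$. Call $(A,R)$ *feasible* if $\Phi\le k^2/4$ and $|x_i|\le\varepsilon$ for all $i$.

At $(0,\mathrm{Id})$ we have $x_i=0$ and
$$\Phi_i=e^{-\varepsilon^2k/(36q_i)}\le e^{-\beta/q_i}\le e^{-\beta}q_i^2,$$
since $\beta\ge2$ and $1/q_i-1\ge\log(1/q_i)$. Thus $\Phi\le\varepsilon^{-4}\le k^2/4$, and this pair is feasible. Every feasible pair satisfies $\operatorname{tr}(AQ_iA^T)\le2$ for all $i$, so the feasible set is compact. Choose a feasible pair that minimizes $\operatorname{tr}R$, and let $\rho=\operatorname{rank}R$.

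If $\rho\le k$, write $R=C^TC$, where $C$ has $k$ rows. Stacking $A$ and $C$ then proves the lemma. Suppose instead that $\rho>k$.

Let $\mathcal D$ be the space of $k\times d$ matrices whose rows lie in the range of $R$. It has dimension $k\rho$. With $c_i=\lambda_i^2\Phi_i>0$, define two quadratic forms on $\mathcal D$:
$$\mathcal L(D)=\sum_ic_i\big(\operatorname{tr}(AQ_iD^T)\big)^2,\qquad\mathcal G(D)=\sum_ic_i\operatorname{tr}(DQ_iD^T).$$
Choose a basis $v_1,\dots,v_\rho$ of the range of $R$ that is orthonormal for the positive definite matrix $\sum_ic_iQ_i$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. The matrices $e_lv_j^T$ form a $\mathcal G$-orthonormal basis of $\mathcal D$. In this basis the trace of $\mathcal L$ is
$$\sum_{i,j}c_i\|AQ_iv_j\|^2\le\sum_{i,j}c_i\operatorname{tr}(AQ_iA^T)\,v_j^TQ_iv_j\le2\rho.\tag{2}$$

Call $i$ *tight* if $|x_i|=\varepsilon$. A tight index has $\Phi_i\ge1/2$, so there are at most $k^2/2\le k\rho/2$ of them. The equations $\operatorname{tr}(AQ_iD^T)=0$, for tight $i$, therefore define a subspace of $\mathcal D$ of dimension at least $k\rho/2$. Since $\mathcal L$ is nonnegative, (2) shows that this subspace contains a matrix $D$ with $\mathcal G(D)=1$ and $\mathcal L(D)\le4/k$.

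Consider the path $(A+\theta D,\ R-\theta^2D^TD)$. Along it, $x_i$ changes by exactly $2\theta\operatorname{tr}(AQ_iD^T)$, so the tight $x_i$ do not move. Also,
$$\Phi''(0)=4\mathcal L(D)-\frac{18}{k}\mathcal G(D)<0.$$
Replacing $D$ by $-D$ if necessary, we have $\Phi'(0)\le0$. The rows of $D$ lie in the range of $R$, so $R-\theta^2D^TD\succeq0$ for small $\theta$. A small $\theta>0$ thus gives a feasible pair with smaller $\operatorname{tr}R$, a contradiction. $\square$

Dyadic chaining carries this bound over to curves.

**Lemma 3.** *Let $\eta_1,\dots,\eta_h$ be arcs in $\mathbb R^d$ with weights $w_i\in(0,1]$, and let $0<\varepsilon\le1$. There is a matrix $A$ with $O\big(\varepsilon^{-2}\log(2+\varepsilon^4\sum_iw_i^2)\big)$ rows such that, for every $i$ and every point $y$ of $\eta_i$,*
$$\big|\|Ay\|^2-\|y\|^2\big|\le\varepsilon/w_i,\qquad\|Ay\|\le2/w_i,\qquad\operatorname{len}(A\eta_i)\le2/w_i.$$

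**Proof:** Consider an arc $\eta$ of weight $w$. Add its endpoints if they are missing, and parametrize it on $[0,1]$ with speed at most $1$. Associate with it the matrices $w\,\eta(0)\eta(0)^T$ and $w\int_0^1\eta'\eta'^T$. For each $j\ge0$ and each dyadic interval $E\subseteq[0,1]$ of length $2^{-j}$, also take
$$Q_E^{\pm}=\frac w4\Big(\frac43\Big)^j\int_E(\eta\pm\eta')(\eta\pm\eta')^T.$$
We have $\operatorname{tr}Q_E^\pm\le(2/3)^jw$. The squared traces of the matrices associated with $\eta$ therefore sum to at most $2w^2+2w^2\sum_j(8/9)^j=20w^2$. Apply Lemma 2, with accuracy $\delta=\varepsilon/17$, to the matrices of all the arcs.

Let $H=A^TA-\mathrm{Id}$ and $f(s)=w\,\eta(s)^TH\eta(s)$. Then $|f(0)|\le\delta$. The increment of $f$ across $E$ equals
$$2w\int_E\eta^TH\eta'=2(3/4)^j\operatorname{tr}\big(H(Q_E^+-Q_E^-)\big),$$
so its absolute value is at most $4(3/4)^j\delta$. If $s$ is a dyadic rational, then $[0,s]$ splits into dyadic intervals of distinct lengths. Hence $|f(s)|\le17\delta=\varepsilon$, and by continuity this holds for all $s$. This is the first inequality.

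The other two follow because $\|Ay\|^2$ and $\int_0^1\|A\eta'\|^2$ are both at most $1+\varepsilon/w\le2/w$. $\square$

Any $M$ curves in the unit ball with total length at most $W$ can be cut into at most $M+W$ arcs. Giving each arc weight $1$ yields the following.

**Corollary 1.** *Given $M$ curves in the unit ball of total length at most $W$, and $0<\varepsilon\le1$, there is a matrix $A$ with $O(\varepsilon^{-2}\log(2+\varepsilon^4(M+W)))$ rows such that $\big|\|Ay\|^2-\|y\|^2\big|\le\varepsilon$ at every point $y$ of the curves.*

## 4 Rational Partitions of the Time Axis

Regard $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle. A finite set $S\subset\widehat{\mathbb R}$ with $|S|\ge3$ cuts it into open *gaps*. For a gap $I$ with endpoints $a,b$, taken in either order, put
$$g_I(t)=\frac1{t-a}-\frac1{t-b},$$
where $1/(t-\infty)=0$. For real $t\notin S$, the number $|g_I(t)|$ is the integral of $(s-t)^{-2}\,ds$ over $I$ if $t\notin I$, and over the complement of $I$ if $t\in I$. Consequently,
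$$\sum_{I\ne J}|g_I(t)|=|g_J(t)|>0\qquad\text{for real }t\in J.\tag{3}$$

We measure how strongly two distinct gaps interact by
$$\tau_{IJ}=\tanh\frac{\ell(I,J)}4\in(0,1],\qquad\text{where}\quad\ell(I,J)=\int_I\int_J\frac{ds\,dt}{(s-t)^2}\in(0,\infty].$$
Set $\tau_{II}=1$. Clearly $\tau_{IJ}=\tau_{JI}$.

**Lemma 4.** *For distinct gaps $I$ and $J$, the function $|g_I/g_J|$ is unimodal or monotone along $J$, and its supremum there is $\tau_{IJ}$.*

**Proof:** A Möbius transformation $\varphi$ satisfies $(\varphi(s)-\varphi(t))^2=\varphi'(s)\varphi'(t)(s-t)^2$. It therefore preserves $\ell(I,J)$ and the ratio $|g_I/g_J|$. So we may assume that $I=(-\infty,0)$ and $J=(a,b)$, with $0\le a<b\le\infty$. Then $\ell(I,J)=\log(b/a)$. If $0<a<b<\infty$, then
$$\Big|\frac{g_I(t)}{g_J(t)}\Big|=\frac{a+b-t-ab/t}{b-a}.$$
This function is concave, and its maximum is $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)=\tau_{IJ}$. If $a=0$ the ratio is $1-t/b$, and if $b=\infty$ it is $1-a/t$. Both are monotone with supremum $1$. $\square$

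One gap can interact strongly with all the others, for example when $S$ is a geometric progression. The next lemma repairs this by adding a linear number of points, much as one balances a quadtree.

We use the polynomials
$$G_I(t)=g_I(t)\prod_{a\in S\cap\mathbb R}(t-a).$$
They have degree at most $|S|$. The real zeros of $G_I$ are exactly the real points of $S$ that are not endpoints of $I$. In particular, the $G_I$ have no common real zero.

**Lemma 5.** *Every set of $m\ge3$ real numbers is contained in a set $S\subset\widehat{\mathbb R}$ of at most $14m$ points such that $\sum_J\tau_{IJ}^2\le12$ for every gap $I$ of $S$.*

**Proof:** Let $\operatorname{load}(I)=\sum_{J\ne I}\tau_{IJ}^2$. We first bound the total load of the given set. Put $\phi_I=G_I/(\sum_KG_K^2)^{1/2}$. By (1), the unit vector $\phi=(\phi_I)_I$ traces a curve of length at most $\pi m$. By the Cauchy–Schwarz inequality,
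$$\sum_I\operatorname{len}(\phi_I^2)=\int_{\mathbb R}\sum_I2|\phi_I\phi_I'|\le2\pi m.$$
On a gap $J\ne I$, (3) gives $\phi_I^2\ge\frac12(g_I/g_J)^2$. So the supremum of $\phi_I^2$ on $J$ is at least $\tau_{IJ}^2/2$. Moreover, $\phi_I^2$ vanishes at an endpoint of $J$, and as a bounded rational function it is continuous at $\infty$. Its variation along $J$ is therefore at least $\tau_{IJ}^2/2$. Summing over $I$ and $J$ shows that the total load is at most $4\pi m<13m$.

Now let
$$\Psi=\sum_I\max\{0,\operatorname{load}(I)-7\}.$$
Initially $\Psi<13m$. We show that if some gap $I$ has load $L\ge11$, then one new point lowers $\Psi$ by at least $1$. After at most $13m$ insertions all loads are then below $11$, which proves the lemma.

Apply a Möbius transformation so that $I=(-\infty,0)$. Each other gap contributes at most $1$ to $L$. Hence some point of the set in $(0,\infty)$ splits the load as $L=L_1+L_2$ with $L_1,L_2\ge5$, where $L_1$ comes from the gaps to its left. Rescale so that this point is $1$, and insert the point $-1$. This replaces $I$ by $I_1=(-1,0)$ and $I_2=(-\infty,-1)$.

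For every other gap $J$, both $\tau_{I_1J}$ and $\tau_{I_2J}$ are at most $\tau_{IJ}$. Also,
$$\ell(I_1,(1,\infty))=\ell(I_2,(0,1))=\log2.$$
Since $\ell$ is additive and $\tau^2\le\ell$, it follows that
$$\sum_{J\subseteq(1,\infty)}\tau_{I_1J}^2\le1,\qquad\sum_{J\subseteq(0,1)}\tau_{I_2J}^2\le1.$$
So the loads of the gaps other than $I$ rise by at most $2$ in total. Counting also the interaction of $I_1$ with $I_2$, we get $\operatorname{load}(I_i)\le L_i+2$. The change in $\Psi$ is thus at most
$$2+(L_1-5)+(L_2-5)-(L-7)=-1.\qquad\square$$

We now normalize powers of the $g_I$, in the manner of Shepard's interpolation weights [17].

**Lemma 6.** *Let $S$ be as in Lemma 5. There are continuous functions $\psi_I:\mathbb R\to\mathbb R$, one for each gap, with the following properties.*

*(a) $\sum_I\psi_I^2=1$, and the matrix $(\psi_I\psi_K)_{I,K}$ is a rational map of degree at most $84m$.*

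*(b) On every real interval $E$ contained in a gap $J$, we have $\psi_J^2\ge1/2$. For every $I$ we also have $|\psi_I|\le\tau_{IJ}^3$ on $E$ and $\|\psi_I\|_E\le39\,\tau_{IJ}^3$.*

**Proof:** Put $\psi_I=G_I^3/(\sum_KG_K^6)^{1/2}$. Part (a) is immediate.

On $E$, write $h_I=g_I/g_J$ and $z=\sum_Kh_K^6$. Each $h_I$ has constant sign there, and $\psi_I=\pm h_I^3z^{-1/2}$ with a constant choice of sign. By (3) we have $1\le z\le2$. Together with Lemma 4, this gives the first two bounds in (b).

Lemma 4 also gives $\|h_I^3\|_E\le3\tau_{IJ}^3$ and $\operatorname{len}(z|_E)\le2\sum_K\tau_{KJ}^6\le24$. The function $x^{-1/2}$ is $\frac12$-Lipschitz on $[1,\infty)$, so $\|z^{-1/2}\|_E\le13$. Multiplying gives the last bound. $\square$

## 5 Optimal Embedding of Curves and Moving Points

The next lemma is one round of the construction. It splits the squared norm along a curve into a low-dimensional part and a smaller remainder. The remainder may have any dimension.

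**Lemma 7.** *Let $\mathcal U$ be a family of $M$ curves $u:\mathbb R\to\mathbb R^d$ in the unit ball, of total length at most $W$. Let $m\ge3$ be an integer and $0<\delta\le1/20$. There are matrix functions $A(t)$ and $F(t)$, which stacked together form a rational map of degree at most $84m$, with the following properties.*

*(i) $A$ has $O\big(\delta^{-2}\log(2+\delta^4(M+W/m))\big)$ rows.*

*(ii) $\big|\|A(t)u(t)\|^2+\|F(t)u(t)\|^2-\|u(t)\|^2\big|\le\delta$ for all $u\in\mathcal U$ and $t\in\mathbb R$.*

*(iii) $\|F(t)u(t)\|^2\le0.9$ for all $u\in\mathcal U$ and $t\in\mathbb R$.*

*(iv) The curves $t\mapsto F(t)u(t)$ have total length $O(W+Mm)$.*

**Proof:** Choose $m$ times that divide the total length of the curves into $m+1$ equal parts. Enlarge this set by Lemma 5, and take the functions $\psi_I$ of Lemma 6. Each gap consists of at most two real intervals, apart from the point $\infty$, and carries total length at most $2W/m$. So the curves can be cut into arcs, each defined on an interval inside one gap, with at most $2(M+W/m)$ arcs per gap. There are $O(W+Mm)$ arcs in all.

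For each gap $I$, apply Lemma 3 with accuracy $\delta/12$ to all these arcs, giving weight $\tau_{IJ}$ to those over the gap $J$. The squared weights sum to at most $24(M+W/m)$. We obtain a matrix $A_I$ whose number of rows is bounded as in (i).

Color the gaps so that distinct gaps with $\tau_{IJ}>1/8$ get different colors. By Lemma 5, each gap conflicts with fewer than $12\cdot64$ others, so a constant number of colors suffices. Reserve one block of coordinates for each color, and regard $A_I$ as mapping into the block of its color. Define
$$A(t)=\sum_I\psi_I(t)^2A_I,\qquad F(t)=\Big(\psi_I(t)\psi_K(t)\,(A_I-A_K)\Big)_{I<K},$$
where the gaps are ordered arbitrarily and the blocks of $F$ are stacked vertically. Then (i) holds, and Lemma 6(a) gives the degree bound.

By continuity, it suffices to check (ii) and (iii) when $t$ lies in a gap $J$. Write $y=u(t)$. Since $\sum_I\psi_I^2=1$, the variance identity gives
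$$\|A(t)y\|^2+\|F(t)y\|^2=\sum_I\psi_I(t)^2\|A_Iy\|^2.$$
The right side differs from $\|y\|^2$ by at most
$$\sum_I\tau_{IJ}^6\cdot\frac{\delta}{12\,\tau_{IJ}}\le\delta.$$
This proves (ii).

If $\|y\|^2\le0.85$, then (iii) follows from (ii). Otherwise $\|A_Jy\|\ge0.9$. Every gap $I\ne J$ with the color of $J$ has $\tau_{IJ}\le1/8$. Looking only at the block of that color, we find
$$\|A(t)y\|\ge\frac12\|A_Jy\|-\sum_{I:\,\tau_{IJ}\le1/8}\tau_{IJ}^6\cdot\frac2{\tau_{IJ}}\ge0.45-\frac{24}{8^3}>0.4.$$
By (ii), $\|F(t)y\|^2\le1+0.05-0.16<0.9$. This proves (iii).

Finally, consider one of the arcs $u|_E$, with $E\subseteq J$. Lemma 3 gives $\|A_Iu\|_E\le4/\tau_{IJ}$. By Lemmas 5 and 6,
$$\operatorname{len}\big((Fu)|_E\big)\le\sum_{I\ne K}\|\psi_I\|_E\|\psi_K\|_E\|A_Iu\|_E\le4\cdot39^2\sum_{I,K}\tau_{IJ}^2\tau_{KJ}^3=O(1).$$
The curves $Fu$ are continuous, so summing over the arcs proves (iv). $\square$

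The remainder is smaller than the original curve, so it can be embedded with a larger relative error. This pays for halving the degree in the next round.

**Theorem 1.** *Let $\mathcal U$ be a family of $M$ curves $u:\mathbb R\to\mathbb R^d$ in the unit ball, of total length at most $W$. Let $r\ge0$ be an integer and $0<\varepsilon\le1$. There is a rational map $A$ of degree at most $r$, with*
$$O\Big(\varepsilon^{-2}\log\Big(2+\varepsilon^4\Big(M+\frac W{r+1}\Big)\Big)\Big)$$
*rows, such that $\big|\|A(t)u(t)\|^2-\|u(t)\|^2\big|\le\varepsilon$ for all $u\in\mathcal U$ and $t\in\mathbb R$.*

**Proof:** Set $\gamma=0.9$, and for $s\ge0$ put
$$\delta_s=\frac{\varepsilon}{400}\,\gamma^{-s/2},\qquad m_s=\Big\lfloor\frac r{168\cdot2^s}\Big\rfloor.$$
Round $s$ starts with a matrix function $T_s(t)$ such that the curves $u_s(t)=T_s(t)u(t)$, for $u\in\mathcal U$, lie in the unit ball. Let $W_s$ be their total length. Initially $T_0=\mathrm{Id}$. The round applies the first of the following rules whose condition holds.

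1. If $\delta_s>1/20$, let $A_s$ have no rows, and stop.
2. If $m_s<3$, let $A_s$ be the fixed matrix that Corollary 1 gives for the curves $u_s$ with accuracy $\delta_s$, and stop.
3. Otherwise, apply Lemma 7 to the curves $u_s$ with parameters $m_s$ and $\delta_s$, obtaining $A_s$ and $F_s$. Put $T_{s+1}=\gamma^{-1/2}F_sT_s$. By (iii), the new curves lie in the unit ball.

The process stops in some round $s^*$. Let $A$ be the stack of the matrices $\gamma^{s/2}A_sT_s$ for $0\le s\le s^*$.

*Degree.* Use the product of the denominators of all rounds as the common denominator. This product and all the numerators have degree at most $\sum_s84m_s\le r$.

*Error.* Fix $u$ and $t$. For $s<s^*$, property (ii) gives
$$\Big|\gamma^s\|A_su_s\|^2+\gamma^{s+1}\|u_{s+1}\|^2-\gamma^s\|u_s\|^2\Big|\le\gamma^s\delta_s.$$
For $s=s^*$, either stopping rule gives $\big|\|A_su_s\|^2-\|u_s\|^2\big|\le20\delta_s$. The sum telescopes, and
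$$\big|\|Au\|^2-\|u\|^2\big|\le20\sum_{s\ge0}\gamma^s\delta_s=\frac{\varepsilon}{20(1-\sqrt\gamma)}<\varepsilon.$$

*Dimension.* Put $L_s=M+2^sW_s/(r+1)$. Property (iv) and the inequality $2^sm_s\le r$ give $L_{s+1}\le CL_s$, for an absolute constant $C\ge1$.

We also have $r+1\le168\cdot2^s(m_s+1)$. Hence $M+W_s=O(L_s)$ under rule 2, and $M+W_s/m_s=O(L_s)$ under rule 3. The number of rows of $A_s$ is therefore
$$O\big(\delta_s^{-2}\log(2+\delta_s^4C^sL_0)\big)=O\big((s+1)\gamma^s\,\varepsilon^{-2}\log(2+\varepsilon^4L_0)\big).$$
Since $\sum_s(s+1)\gamma^s$ converges and $L_0\le M+W/(r+1)$, the theorem follows. $\square$

Applying this to the directions between pairs of points gives the main result.

**Theorem 2.** *Let $P$ be a set of $n\ge2$ points moving in $\mathbb R^d$ with winding degree at most $\omega$. For every integer $r\ge0$ and every $0<\varepsilon\le1$, there is a rational map of degree at most $r$ that is a $(1+\varepsilon)$-embedding of $P$ into $\mathbb R^k$, where*
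$$k=O\left(\varepsilon^{-2}\log\Big(2+\varepsilon^2n\sqrt{1+\frac\omega{r+1}}\Big)\right).$$

**Proof:** For each pair $p,p'\in P$, take a curve $u$ on the unit sphere, of length at most $\omega$, such that $p(t)-p'(t)$ is always a multiple of $u(t)$. Apply Theorem 1 with $M=\binom n2$, $W=M\omega$ and accuracy $\varepsilon/3$. Divide the resulting map by $\sqrt{1-\varepsilon/3}$. Then $1\le\|A(t)u(t)\|\le1+\varepsilon$ for all pairs and all times.

With $N=n\sqrt{1+\omega/(r+1)}$ we have $M+W/(r+1)\le N^2$. The bound on $k$ follows because $\log(2+\varepsilon^4N^2)\le2\log(2+\varepsilon^2N)$. $\square$

For polynomial motion, the choices $r=\omega$ and $r=\lfloor\omega/n\rfloor$ give the following.

**Corollary 2.** *Every set of $n$ points with polynomial motion of degree $\omega$ has a $(1+\varepsilon)$-embedding into $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ dimensions whose trajectories are rational of degree at most $2\omega$. It also has one into $O(\varepsilon^{-2}\log n)$ dimensions whose trajectories are rational of degree at most $(1+1/n)\omega$.*

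## 6 A Matching Lower Bound

A few moving points can display all the pairs of a much larger static set within a very short time. If they do so often enough, then a map of low degree is almost constant during one of these displays.

**Theorem 3.** *Let $n\ge2$ and $\omega,r\ge0$ be integers, let $0<\varepsilon<1/4$, and put $N=n\sqrt{1+\omega/(r+1)}$. There is a set $P$ of $n$ points with polynomial motion of degree at most $\omega$ such that every $(1+\varepsilon)$-embedding of $P$ by a rational map of degree at most $r$ has dimension $\Omega(\kappa(N,\varepsilon))$.*

**Proof:** The function $\kappa$ increases with $N$, and it changes by at most a constant factor when either argument does. Let $b\ge1$ be the largest integer with $(3r+1)\binom b2\le\omega+1$. If $b=1$, then $\omega<3r$ and $N\le2n$, so $n$ static points from Lemma 1 suffice.

Assume that $b\ge2$, and put $h=\lfloor n/2\rfloor$. The maximality of $b$ gives $b^2>(\omega+1)/(3r+1)$, so $bh=\Omega(N)$. Let $Y$ be the set of $bh$ points that Lemma 1 gives for distortion $1+2\varepsilon$. We may assume that its differences span the ambient space $\mathbb R^d$. Let $U$ be the set of its normalized nonzero differences. Since $U$ spans $\mathbb R^d$, there is a number $C_Y$ such that
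$$\|X\|_F\le C_Y\max_{v\in U}\|Xv\|\tag{4}$$
for every matrix $X$ with $d$ columns, whatever its number of rows.

Partition $Y$ into $b$ groups of $h$ points. Let $0<\eta<1/2$ be a small number, to be chosen in terms of $r$, $Y$ and $\varepsilon$. In each window $[3i,3i+\eta]$, for $0\le i\le3r$, choose $\binom b2$ distinct times, one for each pair of groups. At each chosen time, place $2h$ of the moving points on the points of the two groups. If $n$ is odd, place the remaining point anywhere else. There are at most $\omega+1$ chosen times, so interpolation gives a polynomial motion $P$ of degree at most $\omega$.

Let $A=B/q$ be a $(1+\varepsilon)$-embedding of $P$ of degree at most $r$. The polynomial $q(t)\sum_{j,l}B_{jl}(t)^2$ is nonzero and has at most $3r$ complex roots. Hence one of the $3r+1$ numbers $3i$, say $t_0$, is at distance at least $1$ from all of them. Normalize so that $q(t_0)=1$.

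For real $t$ with $|t-t_0|\le1/2$, every root $z$ satisfies $1/2\le|t-z|/|t_0-z|\le3/2$. Therefore
$$2^{-r}\le|q(t)|\le2^r,\qquad\|B(t)\|_F\le2^r\|A(t_0)\|_F.$$
By Markov's inequality for polynomials, the maxima of $|q'|$ and $\|B'\|_F$ on this interval are at most $2r^2$ times those of $|q|$ and $\|B\|_F$. It follows that, for a number $C_r$ depending only on $r$,
$$\|A(t)-A(t_0)\|_F\le C_r\eta\,\|A(t_0)\|_F\qquad\text{for }t_0\le t\le t_0+\eta.\tag{5}$$

Put $\mu=\max_{v\in U}\|A(t_0)v\|$ and $\zeta=C_rC_Y\eta$. For each $v\in U$ there is a time $t$ in this window with $1\le\|A(t)v\|\le1+\varepsilon$. By (4) and (5),
$$1-\zeta\mu\le\|A(t_0)v\|\le1+\varepsilon+\zeta\mu.$$
If $\zeta\le1/2$, the upper bound gives $\mu\le3$. So for $\eta$ small enough, independently of $A$, the fixed matrix $A(t_0)$ embeds $Y$ with distortion at most $1+2\varepsilon$. By the choice of $Y$, it has $\Omega(\kappa(bh,2\varepsilon))=\Omega(\kappa(N,\varepsilon))$ rows. $\square$

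When $\varepsilon\ge N^{-1/2}$, we have $\kappa(N,\varepsilon)=\Theta(\varepsilon^{-2}\log(2+\varepsilon^2N))$. A polynomial motion of degree $\lfloor\omega/\pi\rfloor$ has winding degree at most $\omega$. Theorem 2 is therefore optimal for $N^{-1/2}\le\varepsilon<1/4$, both for polynomial motion and for motion of bounded winding degree.

**Remark.** For polynomial motion and $r=0$, Theorem 3 is tight for smaller $\varepsilon$ as well. Preserving all distances exactly imposes at most $m=\binom n2(2\omega+1)$ linear equations on $A^TA$, and the identity matrix satisfies them. By the theorem of Barvinok and Pataki [4, 15], any $m$ linear equations with a positive semidefinite solution have one of rank at most $\sqrt{2m}$. Here this rank is $O(N)$.

## 7 Conclusions

We have determined, up to a constant factor, how the dimension needed for moving points trades against the degree of the embedding map, for $N^{-1/2}\le\varepsilon<1/4$. The term $\log\omega$ in the theorem of Agarwal, Har-Peled and Yu is unavoidable for fixed linear maps. For polynomial motion it can be removed by raising the degree of the trajectories by a factor of $1+1/n$.

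Three questions remain. First, for $\varepsilon$ much smaller than $N^{-1/2}$, our bounds match only in the case covered by the remark above. Second, our lower bound concerns maps that are linear at each instant, and we do not know whether it extends to arbitrary rational motions of degree $\omega+r$ in dimensions well below $n$. Third, Section 4 uses the cyclic order of the time axis, so an analogue for surfaces would need a different partition.
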